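\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\la}{\lambda}
\newcommand{\tht}{\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{\bf Fine spectral estimates for Toeplitz matrices with nonsmooth symbols depending on the matrix order}
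\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Distributed order fractional differential equations (FDEs) lead to Toeplitz matrices whose symbol is not smooth and changes with the matrix order $n$. Eigenvalue asymptotics for a fixed symbol therefore do not apply to them. We prove that the simple-loop equation $(n+1)s+\eta=j\pi$ for the $j$th eigenvalue holds for each $n$ and each bounded, real, even symbol which crosses that eigenvalue once, from below, in $[0,\pi]$. The phase $\eta$ is truncated at distance $1/n$ from the crossing, and the error is at most an absolute constant times an explicit functional of the symbol. No continuity is required. We deduce a two-term formula for all the eigenvalues of distributed order matrices with orders in a compact subinterval of $(0,\infty)$. It is uniform in $n$ and in the distribution of the orders, and in the lower half of the spectrum its remainder is $O(j^{-2})$ times the leading term. Without symmetry or crossing assumptions, we also prove a second order Szeg\H{o} formula for every real symbol $f$ of bounded variation and every Lipschitz test function $F$, with remainder at most $C\Lip(F)\Var(f)$ and $C$ absolute.\\[2ex]
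\textbf{Subclass:} MSC 15B05, 15A18, 47B35, 26A33
\end{abstract}

\section{Introduction}

On a uniform grid, the approximation of a Riesz distributed order FDE produces a dense, real, symmetric Toeplitz matrix \cite{MaSe21}. Every order of differentiation carries its own power of the mesh size, so the generating function depends on the matrix order, besides being singular at the origin. The model case is
\begin{equation}\label{eq:An}
A_n\coloneqq T_n(f_n),\qquad f_n(\tht)\coloneqq\sum_{k=0}^{n-1}h^{kh}|\tht|^{2-kh},\qquad h\coloneqq\frac1n .
\end{equation}
Its extreme eigenvalues were studied in \cite{BoGr21}. Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio \cite{Source} then gave explicit asymptotic bounds for $n\la_1(A_n)$ and used them in the design of iterative solvers. They single out the dependence of the symbol on $n$ as the obstacle to the classical theory.

For a fixed smooth symbol one knows much more. If $f$ is even and increasing on $[0,\pi]$, and its only critical points are two nondegenerate extrema, the simple-loop method \cite{BoBo15} gives $\la_j(T_n(f))=f(s_j)$ with
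\begin{equation}\label{eq:SL}
(n+1)s_j+\eta(s_j)=j\pi+o(1)\qquad\text{as }n\to\infty .
\end{equation}
Here
\begin{equation}\label{eq:eta}
\eta(s)\coloneqq\frac{\sin s}{\pi}\int_0^\pi\frac{\log b(\tht,s)-\log b(s,s)}{\cos\tht-\cos s}\dd\tht,
\qquad b(\tht,s)\coloneqq\frac{f(\tht)-f(s)}{2\cos s-2\cos\tht}.
\end{equation}
See \cite{DIK12} for the bulk of the spectrum, \cite{BoGr17} for weaker smoothness assumptions, \cite{Ws26} for Fisher--Hartwig symbols, and \cite{BoSe21} for combinations of simple-loop symbols with coefficients depending on $n$. These results do not control the error for a family such as $f_n$, which mixes $n$ different singularities.

In this work we replace the asymptotic relation \eqref{eq:SL} by an inequality for a single matrix,
\begin{equation}\label{eq:main}
|(n+1)s+\eta_n-j\pi|\le CE .
\end{equation}
The constant $C$ is absolute, $\eta_n$ is the integral \eqref{eq:eta} truncated at distance $h$ from $s$, and $E$ is the explicit quantity \eqref{eq:E}. We assume only that $f$ is bounded, real, and even, and that $f-\la_j$ is negative on $[0,s-h)$ and positive on $(s+h,\pi]$. The quantity $E$ is finite for every eigenvalue of every such symbol which is strictly increasing on $[0,\pi]$, whether or not it is continuous. Since no limit is taken, the symbol may depend on $n$ in any way.

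For the matrices \eqref{eq:An}, with $d_j\coloneqq\frac{j\pi}{n+1}$ and $\eta$ computed from $f_n$, we obtain
\[
\la_j(A_n)=f_n(d_j)-\frac{\eta(d_j)f_n'(d_j)}{n+1}+O\Big(\frac{f_n'(d_j)}{n^2\sin d_j}\Big),\qquad 1\le j\le n,
\]
with an absolute constant. The same inequality \eqref{eq:main} covers monotone symbols which are only locally $C^1$, as well as the logarithmic transition caused by a jump. For symbols of bounded variation with no symmetry or monotonicity we prove a collective counterpart, a two-term trace formula whose remainder is bounded independently of $n$.

Both proofs use classical tools. For \eqref{eq:main} we enclose $f-\la$ between rational symbols whose inertia can be computed. Comparison with Bernstein--Szeg\H{o} weights and one-sided approximation are standard in the theory of orthogonal polynomials \cite{Fr71,Sz75}, and our approximants are built from those of Vaaler \cite{Va85}. Constants independent of the symbol come from cutting $\log b$ into pieces of small variation and sharing the degree $n$ among them. The trace formula combines Berg's gradual exchange technique \cite{Be75} with Widom's form of the strong Szeg\H{o} theorem \cite{Wi82}.

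Section~\ref{sc:solution} contains the setting, the general theorems, and their proofs. Section~\ref{sc:appl} applies them to distributed order matrices and to rough symbols, and examines the order of the error term. Section~\ref{sc:final} lists open problems.

\section{The problem and its solution}\label{sc:solution}

Fix $n\ge1$ and let $h\coloneqq\frac1n$. In this section $C$ denotes positive absolute constants. Inequalities between symbols hold almost everywhere. We write $\Var W$ for the total mass of $|\mathrm dW|$, where $\mathrm dW$ is the distributional derivative of $W$. Even functions are identified with their restrictions to $[0,\pi]$.

For a bounded real symbol $g$, let $\la_1(T_n(g))\le\dots\le\la_n(T_n(g))$ be the eigenvalues of $T_n(g)$, and let $N(g)$ be the number of negative ones. The quadratic form of $T_n(g)$ is $\frac1{2\pi}\int_{-\pi}^{\pi} g|u|^2$, where $u=\sum_{k=1}^nu_k\e^{\ii k\tht}$. Hence $g\le g'$ implies $N(g)\ge N(g')$.

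For $s\in[0,\pi]$ put
\[
p_s(\tht)\coloneqq2\cos s-2\cos\tht=4\sin\frac{\tht-s}2\,\sin\frac{\tht+s}2 .
\]
On $[0,\pi]$ we have $\sin\frac{\tht+s}2\ge|\sin\frac{\tht-s}2|$ and $\sin\frac{\tht+s}2\ge\frac12\sin s$. Therefore
\begin{equation}\label{eq:p}
\frac1C\le\frac{|p_s(\tht)|}{|\tht-s|\,(\sin s+|\tht-s|)}\le C,\qquad
\Big|\frac{p_s'(\tht)}{p_s(\tht)}\Big|\le\frac{\pi}{|\tht-s|}.
\end{equation}
For a function $W$ on $[0,\pi]$ we write
\[
\cU W(\tht)\coloneqq\frac{\sin s}{\cos\tht-\cos s}\,W(\tht).
\]
The factor in front of $W$ is monotone on each side of $s$ and is bounded in modulus by $C/|\tht-s|$. If $W$ is smooth and even, with $W(s)=0$, then its conjugate function satisfies $\widetilde W(s)=\frac1\pi\int_0^\pi\cU W$.

Now let $f$ be bounded, real, and even. Take $\la\in\mathbb R$, $s\in[h,\pi-h]$, and $\gamma>0$, put $J\coloneqq[s-h,s+h]$, and assume that
\begin{equation}\label{eq:cross}
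f<\la\quad\text{on }[0,s-h),\qquad f>\la\quad\text{on }(s+h,\pi].
\end{equation}
Define
\[
V\coloneqq\log\frac{f-\la}{\gamma\,p_s}\quad\text{on }[0,\pi]\setminus J,\qquad V\coloneqq0\quad\text{on }J,\qquad
\eta_n\coloneqq\frac1\pi\int_0^\pi\cU V\dd\tht .
\]
The error will be measured by
\begin{equation}\label{eq:E}
E\coloneqq\omega+h\Var(\cU V)+h\,\cI^2,
\end{equation}
where
\[
\omega\coloneqq\log\Big(1+\frac{\sup_J|\gamma^{-1}(f-\la)-p_s|}{h\sin s}\Big),\qquad
\cI\coloneqq\int_0^\pi\frac{|\mathrm dV(\tht)|}{\sqrt{|\tht-s|}} .
\]
We always suppose that $E<\infty$, that is, that $V$ has bounded variation.

The parameter $\gamma$ is free. When $f(s)=\la$ and $f'(s)>0$, the natural choice is $\gamma=b(s,s)$, and then $\eta_n$ is the integral \eqref{eq:eta} with $J$ removed. If $f$ is strictly increasing on $[0,\pi]$ and $f(0+)<\la<f(\pi-)$, then \eqref{eq:cross} and $E<\infty$ hold when $s$ is the point of $[h,\pi-h]$ nearest to the sign change of $f-\la$. This applies to every eigenvalue of $T_n(f)$.

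\subsection{Upper bound for $\la_j(T_n(f))$}

We begin with the symbols for which \eqref{eq:SL} is exact. The computation is that of the Bernstein--Szeg\H{o} polynomials \cite{Sz75}.

\begin{lemma}\label{lm:BS}
Let $q>0$ be an even trigonometric polynomial of degree at most $n$, and let $\Psi_q(s)\coloneqq(n+1)s-\widetilde{\log q}(s)$. For every $s\in[0,\pi]$, the number $N(p_s/q)$ equals the number of integers $j\ge1$ with $j\pi<\Psi_q(s)$.
\end{lemma}

\begin{proof}
Write $q(\tht)=A(z)A(1/z)$ with $z=\e^{\ii\tht}$, where $A$ is a real polynomial of degree at most $n$ without zeros in the closed unit disk. Then $z^{n+1}A(1/z)/A(z)$ is a finite Blaschke product with boundary values $\e^{\ii\Psi_q(\tht)}$. Hence $\Psi_q$ increases strictly from $\Psi_q(0)=0$ to $\Psi_q(\pi)=(n+1)\pi$.

For $1\le j\le n$ define $\sigma_j\in(0,\pi)$ by $\Psi_q(\sigma_j)=j\pi$. The nonzero polynomial $A(z)-(-1)^jz^{n+1}A(1/z)$ vanishes at $\e^{\pm\ii\sigma_j}$, so it equals $p_{\sigma_j}u$ with $u=\sum_{k=1}^nu_kz^k$. The Fourier coefficients of indices $1,\dots,n$ of
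\[
\frac{p_{\sigma_j}}q\,u=\frac1{A(1/z)}-(-1)^j\frac{z^{n+1}}{A(z)}
\]
vanish, so $T_n(p_{\sigma_j}/q)$ is singular. The numbers $2\cos\sigma_j$ are thus all the eigenvalues of the definite pencil $\big(T_n(2\cos\tht/q),T_n(1/q)\big)$. Consequently $T_n(p_s/q)$ is congruent to the diagonal matrix with entries $2\cos s-2\cos\sigma_j$, and the $j$th entry is negative exactly when $\sigma_j<s$.
\end{proof}

\begin{lemma}\label{lm:rank}
If $a\ge0$ is a nonzero trigonometric polynomial of degree at most $k$, then $|N(ag)-N(g)|\le k$ for every bounded real $g$.
\end{lemma}

\begin{proof}
We may assume $k<n$. Write $a=|P|^2$ with $\deg P\le k$. The form of $T_{n-k}(ag)$ is a restriction of the form of $T_n(ag)$ to a subspace of codimension $k$. Through the map $u\mapsto Pu$ it is also such a restriction of the form of $T_n(g)$. Hence both $N(ag)$ and $N(g)$ exceed its number of negative eigenvalues by an amount between $0$ and $k$.
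\end{proof}

The next lemma constructs a majorant of the form $p_s/q$ when the variation is small.

\begin{lemma}\label{lm:approx}
There is an absolute constant $\kappa\in(0,\frac12)$ with the following property. Let $s\in(0,\pi)$, and let $W$ vanish for $|\tht-s|<\rho$ and satisfy $\Var W\le\kappa$ on $[0,\pi]$. Then $\Var(\cU W)\le C/\rho$. Moreover, for every integer $m\ge\frac1{2\rho}$ there is an even trigonometric polynomial $q$ of degree at most $m$ such that
\[
|q-1|\le\frac12,\qquad q(s)=1,\qquad p_s\e^{W}\le\frac{p_s}q,\qquad
\Big|\widetilde{\log q}(s)+\frac1\pi\int_0^\pi\cU W\Big|\le\frac Cm\Var(\cU W).
\]
\end{lemma}

\begin{proof}
The first claim follows from $|W|\le\kappa$ and the properties of the factor in $\cU W$. Write $p=p_s$ and let $G\coloneqq(\e^{-W}-1)/p$, extended as an even periodic function. Since $2G\sin s=\cU W\cdot(1-\e^{-W})/W$ and $\cU W$ vanishes near $s$, we have
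\begin{equation}\label{eq:VarG}
\sin s\,\Var G\le C\Var(\cU W).
\end{equation}

Let $\psi$ be the periodic function equal to $\frac12-\frac\tht{2\pi}$ on $(0,2\pi)$. By Vaaler's theorem \cite[Theorem~18]{Va85} there is an odd real trigonometric polynomial $\psi_m$ of degree less than $m$ with
\[
|\psi(\tht)-\psi_m(\tht)|\le k_m(\tht)\coloneqq\frac{\sin^2(m\tht/2)}{2m^2\sin^2(\tht/2)} .
\]
If $G_0$ is the mean of $G$, then $G=G_0+\psi*\mathrm dG$. Therefore $S\coloneqq G_0+\psi_m*\mathrm dG-k_m*|\mathrm dG|$ is an even trigonometric polynomial of degree less than $m$, and for $\tht\in[0,\pi]$
\begin{equation}\label{eq:GS}
0\le G(\tht)-S(\tht)\le 2\,(k_m*|\mathrm dG|)(\tht)\le C\int_0^\pi\frac{|\mathrm dG(t)|}{(1+m|\tht-t|)^2}.
\end{equation}
Put $q\coloneqq1+pS$, so that $q(s)=1$ and $\e^{-W}-q=p\,(G-S)$.

By \eqref{eq:p} we have $|p(\tht)|\le C|p(t)|\big(1+\frac{|\tht-t|}{|t-s|}\big)^2$. Thus \eqref{eq:GS} gives
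\[
|\e^{-W(\tht)}-q(\tht)|\le C\int_0^\pi\Big\{\frac1{(1+m|\tht-t|)^2}+\frac1{m^2(t-s)^2}\Big\}|p(t)|\,|\mathrm dG(t)| .
\]
The measure $p\dd G=\mathrm d(\e^{-W})-(\e^{-W}-1)\frac{p'}{p}\dd t$ is supported in $|t-s|\ge\rho$, where it is dominated by $C|\mathrm dW|+C\kappa|t-s|^{-1}\mathrm dt$. Since $m\rho\ge\frac12$, the last integral is at most $C\kappa$. Hence $|q-1|\le\frac12$ if $\kappa$ is small enough. We then have
\[
\frac pq-p\,\e^W=\frac{p^2(G-S)\e^W}{q}\ge0 .
\]
Finally $|\log q+W|\le2|p|(G-S)$, and so
\[
\int_0^\pi|\cU(\log q+W)|\le4\sin s\int_0^\pi(G-S)\le\frac{C\sin s}m\Var G .
\]
Together with \eqref{eq:VarG}, this is the last claim.
\end{proof}

\begin{theorem}\label{th:upper}
There is an absolute constant $C_0$ such that, for every $n$ and every bounded, real, even $f$ satisfying \eqref{eq:cross}, and for $1\le j\le n$,
\[
j\pi<(n+1)s+\eta_n-C_0E\quad\Longrightarrow\quad\la_j(T_n(f))<\la .
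\]
\end{theorem}

\begin{proof}
Write $p=p_s$ and $g\coloneqq(f-\la)/\gamma$. We must show that $N(g)\ge j$.

\emph{Step 1: enlarging the central interval.} Let
\[
\rho\coloneqq\max\Big\{h,\Big(\frac{2\pi h\cI}\kappa\Big)^2\Big\},\qquad J^*\coloneqq\{\tht\in[0,\pi]\colon|\tht-s|\le\rho\},\qquad E_0\coloneqq\Big(\frac\kappa{2\pi}\Big)^2 .
\]
Then $n\rho\le1+CE$, and $\rho=h$ whenever $E\le E_0$. Let $V^*$ equal $0$ on $J^*$ and $V$ elsewhere. Passing from $V$ to $V^*$ replaces the variation inside $J^*$ by jumps at its end points, so neither $\cI$ nor $\Var(\cU V)$ increases. We have $|V(\tht)|\le\cI\sqrt{|\tht-s|}$, and $\cI\sqrt\rho\le CE$ if $\rho>h$. Hence
\begin{equation}\label{eq:step1}
|V|\le CE\quad\text{on }J^*,\qquad\Big|\eta_n-\frac1\pi\int_0^\pi\cU V^*\Big|\le CE .
\end{equation}

\emph{Step 2: a majorant outside $J^*$.} Order the mass of $|\mathrm dV^*|$ by distance from $s$ and cut it into portions of mass $\kappa$, dividing atoms when necessary. The last portion may be smaller. This gives $\mathrm dV^*=\nu_0+\dots+\nu_M$ and radii $\rho=\rho_0\le\rho_1\le\dots\le\rho_{M+1}$, where $\nu_i$ is supported in $\rho_i\le|\tht-s|\le\rho_{i+1}$, and $\rho_i\le\pi$ for $1\le i\le M$. Let $W_i$ be the primitive of $\nu_i$ which vanishes near $s$. Then $V^*=\sum_iW_i$.

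For $1\le i\le M$ the measure $|\nu_{i-1}|$ has mass $\kappa$ and lives in $|\tht-s|\le\rho_i$. Therefore
\[
R\coloneqq\sum_{i=1}^M\rho_i^{-1/2}\le\frac{\cI}\kappa .
\]
We distribute the degree as follows:
\[
m_0\coloneqq\Big\lceil\frac n2\Big\rceil,\qquad m_i\coloneqq\Big\lfloor\frac n{2R\sqrt{\rho_i}}\Big\rfloor\quad(1\le i\le M).
\]
Then $\sum_{i=0}^M m_i\le n$ and $m_0\rho_0\ge\frac12$. For $i\ge1$ we have $\sqrt{\rho_i}\ge2\pi hR$, whence $\frac n{2R\sqrt{\rho_i}}\ge\frac\pi{\rho_i}\ge1$. It follows that $m_i\ge\frac n{4R\sqrt{\rho_i}}$ and $m_i\rho_i\ge\frac12$.

Apply Lemma~\ref{lm:approx} to each triple $(W_i,\rho_i,m_i)$, and let $q$ be the product of the resulting polynomials $q_i$. Its degree is at most $n$, and $q(s)=1$. Each $q_i\e^{W_i}$ is at most $1$ where $p>0$ and at least $1$ where $p<0$. Thus
\begin{equation}\label{eq:major}
p\,\e^{V^*}\le\frac pq .
\end{equation}
Since $\Var(\cU W_i)\le C/\rho_i$, we have $\Var(\cU W_0)\le\Var(\cU V)+CR^2$. Consequently
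\[
\sum_{i=0}^M\frac{\Var(\cU W_i)}{m_i}\le Ch\big\{\Var(\cU V)+R^2\big\}+ChR\sum_{i=1}^M\rho_i^{-1/2}\le CE .
\]
With \eqref{eq:step1} this yields
\begin{equation}\label{eq:phase}
|\Psi_q(s)-(n+1)s-\eta_n|\le CE .
\end{equation}

We also need two derivative bounds. A real trigonometric polynomial $t$ of degree $m$ satisfies $\|t'\|_\infty\le m\|t\|_\infty$ and $\|\tilde t\,'\|_\infty\le m\|t\|_\infty$ \cite[Chapter~X]{Zy59}. The $k$th term of $\log q_i=-\sum_{k\ge1}(1-q_i)^k/k$ has degree at most $km_i$ and modulus at most $2^{-k}/k$. Summing over $k$ and $i$ we obtain
\begin{equation}\label{eq:lip}
|(\log q)'|\le n,\qquad|\Psi_q'|\le2n+1 .
\end{equation}

\emph{Step 3: correction on $J^*$.} Outside $J^*$ we have $gq\le p$ by \eqref{eq:major}. On $J^*$ we have $pq\le p$ by \eqref{eq:major}, and $q\le\e^{n\rho}$ by \eqref{eq:lip}. We shall choose $\delta\ge0$ and an integer $k$, with $0\le k\le CE$, such that
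\begin{equation}\label{eq:N}
N(g)\ge N\Big(\frac{p+\delta}q\Big)-4k .
\end{equation}

Suppose first that $E\le E_0$, so that $J^*=J$. Take $k=0$ and $\delta\coloneqq\e\,(\e^\omega-1)h\sin s$, which is at most $CEh\sin s$. On $J$ we have $gq\le pq+|g-p|q\le p+\delta$. Hence $g\le(p+\delta)/q$ everywhere, and \eqref{eq:N} holds.

Suppose next that $E>E_0$, so that $n\rho\le CE$. Let $a\coloneqq\max_{J^*}|p|$, $\delta\coloneqq2a$, and
\[
y\coloneqq p+\delta,\qquad Z\coloneqq\frac{(y+a)^2}{y^2+a^2}.
\]
By \eqref{eq:p} we have $h\sin s\le Ca$. The definition of $\omega$ and \eqref{eq:step1} then give $gq\le a\,\e^{CE}$ on $J^*$. On that interval $a\le y\le3a$, so $Z\ge\frac85$. Thus $gq\le yZ^k$ on $J^*$ for some integer $k\le CE$. Moreover $Z\ge1$ where $y\ge0$, and $0\le Z\le1$ where $y\le0$. Hence $yZ^k\ge y\ge p$ everywhere, and $g\le yZ^k/q$ on all of $[0,\pi]$. Now
\[
(y^2+a^2)^k\,\frac{yZ^k}q=(y+a)^{2k}\,\frac yq ,
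\]
and two applications of Lemma~\ref{lm:rank} give \eqref{eq:N}.

\emph{Step 4: counting.} If $\delta\le2-2\cos s$, define $s'\in[0,s]$ by $p_{s'}=p+\delta$. Otherwise put $s'\coloneqq0$. In either case $|p(s')|\le\delta$. By \eqref{eq:p} we get $s-s'\le CEh$ when $E\le E_0$, and $s-s'\le C\rho\le CEh$ when $E>E_0$. From \eqref{eq:phase} and \eqref{eq:lip} we conclude that
\[
\Psi_q(s')\ge(n+1)s+\eta_n-CE .
\]
For $C_0$ large enough, the hypothesis of the theorem implies $(j+4k)\pi<\Psi_q(s')$. In particular $s'>0$, so that $p+\delta=p_{s'}$. Lemma~\ref{lm:BS} and \eqref{eq:N} now give $N(g)\ge j$.
\end{proof}

\subsection{Lower bound for $\la_j(T_n(f))$}

\begin{theorem}\label{th:lower}
Under the assumptions of Theorem~\ref{th:upper}, for $1\le j\le n$,
\[
j\pi>(n+1)s+\eta_n+C_0E\quad\Longrightarrow\quad\la_j(T_n(f))>\la .
\]
\end{theorem}

\begin{proof}
Let $\check f(\tht)\coloneqq-f(\pi-\tht)$. The matrices $T_n(\check f)$ and $-T_n(f)$ are conjugate through the diagonal matrix with entries $(-1)^k$. Hence $\la_{n+1-j}(T_n(\check f))=-\la_j(T_n(f))$. The data $(\check f,-\la,\pi-s,\gamma)$ satisfy \eqref{eq:cross}, with $V(\pi-\tht)$ in place of $V(\tht)$. Thus $E$ is unchanged and $\eta_n$ changes sign. It remains to apply Theorem~\ref{th:upper} with the index $n+1-j$.
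\end{proof}

Combining Theorems~\ref{th:upper} and~\ref{th:lower} at the level $\la=\la_j(T_n(f))$, we obtain \eqref{eq:main}:
\[
|(n+1)s+\eta_n-j\pi|\le C_0E\qquad\text{whenever \eqref{eq:cross} holds.}
\]

\subsection{Two-sided bound for $\tr F(T_n(f))$}

We now drop both the symmetry and \eqref{eq:cross}, and consider the eigenvalues collectively. In this part variations and $L^1$ norms are taken over a period. For a real Lipschitz function $F$ and $\eps\ge0$ put
\begin{align*}
B_F(x,y)&\coloneqq\int_0^1\frac{F((1-u)x+uy)-(1-u)F(x)-uF(y)}{u(1-u)}\dd u,\\
\cB_\eps(f,F)&\coloneqq\frac1{16\pi^2}\int_{\eps<|r|<\pi}\int_{-\pi}^\pi\frac{B_F(f(\tht),f(\tht+r))}{\sin^2(r/2)}\dd\tht\dd r,\\
D_n(f,F)&\coloneqq\sum_{j=1}^nF(\la_j(T_n(f)))-\frac n{2\pi}\int_{-\pi}^\pi F(f(\tht))\dd\tht .
\end{align*}
For a real trigonometric polynomial $\ph$ and a polynomial $F$ one has
\begin{equation}\label{eq:Widom}
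\lim_{m\to\infty}D_m(\ph,F)=\cB_0(\ph,F).
\end{equation}
This is the Toeplitz version of Widom's formula \cite{Wi82}, and we recall how it is obtained. For $F(x)=\log(1+zx)$ with small real $z$, we have $B_F(x,y)=\frac12(F(x)-F(y))^2$. Then $\cB_0(\ph,F)=\sum_{k\ge1}k|(F\circ\ph)_k|^2$, and \eqref{eq:Widom} is the strong Szeg\H{o} theorem \cite[Chapter~5]{BoSi99}. The left side is analytic and uniformly bounded for small complex $z$, because $T_m(\ph)$ differs from a circulant by a matrix of bounded rank and norm. By Vitali's theorem we may compare the coefficients of $z^k$.

\begin{theorem}\label{th:trace}
For every $n\ge1$, every real periodic $f$ of bounded variation, and every real Lipschitz function $F$,
\[
|D_n(f,F)-\cB_{1/n}(f,F)|\le C\Lip(F)\Var f,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Only the values of $F$ on the convex hull of the essential range of $f$ will be used. Bernstein polynomials approximate $F$ there without increasing its Lipschitz constant. By dominated convergence we may thus assume that $F$ is a polynomial, with Lipschitz constant at most $1$ on that interval.

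Let $\|\cdot\|_*$ be the trace norm. We shall use the elementary bound $\|T_n(g)\|_*\le\frac n{2\pi}\|g\|_{L^1}$. We shall also use Lidskii's inequality $\sum_j|\la_j(A)-\la_j(B)|\le\|A-B\|_*$ for Hermitian matrices \cite{Bh97}.

Let $\ph$ be the convolution of $f$ with a nonnegative Jackson kernel of degree at most $n/3$. The kernel has first absolute moment at most $Ch$. Therefore
\begin{equation}\label{eq:Jackson}
\|f-\ph\|_{L^1}\le Ch\Var f,\qquad\|\ph'\|_{L^1}\le\Var f,\qquad\|\ph''\|_{L^1}\le n\Var f,
\end{equation}
where the last bound is Bernstein's inequality. In particular $|D_n(f,F)-D_n(\ph,F)|\le C\Var f$.

\emph{Step 1: changing the matrix order.} Let $M\ge2n$, and let $C_M(\ph)$ be the circulant with eigenvalues $\ph(2\pi k/M)$ obtained by wrapping the Fourier coefficients $\ph_k$. Consider $H\coloneqq T_n(\ph)\oplus C_M(\ph)$, with canonical bases $e_1,\dots,e_n$ and $e_1',\dots,e_M'$. Fix a smooth real function $\alpha$ which equals $0$ on $(-\infty,\frac13]$ and $\frac\pi2$ on $[\frac23,\infty)$. With $\alpha_k\coloneqq\alpha(k/n)$ put
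\[
v_k\coloneqq e_k\cos\alpha_k+e_k'\sin\alpha_k,\qquad w_k\coloneqq-e_k\sin\alpha_k+e_k'\cos\alpha_k\qquad(1\le k\le n).
\]
We compute the matrix of $H$ in the orthonormal basis $v_1,\dots,v_n,e_{n+1}',\dots,e_M',w_1,\dots,w_n$. For $n<j\le M$, the bound on the degree of $\ph$ gives
\begin{align*}
\langle Hv_k,e_j'\rangle&=(\ph_{j-k}+\ph_{j-k-M})\sin\alpha_k=\ph_{j-k},\\
\langle Hw_k,e_j'\rangle&=(\ph_{j-k}+\ph_{j-k-M})\cos\alpha_k=\ph_{j-k-M}.
\end{align*}
For $j,k\le n$ we have
\[
\langle Hv_k,v_j\rangle=\langle Hw_k,w_j\rangle=\ph_{j-k}\cos(\alpha_j-\alpha_k),\qquad
\langle Hv_k,w_j\rangle=\ph_{j-k}\sin(\alpha_k-\alpha_j).
\]
Thus this matrix differs from $T_{n+M}(\ph)$ only in the four corner blocks of order $n$. In each of them the difference has entries $\Gamma(j/n,k/n)\ph_{j-k}$, where $\Gamma$ is a fixed smooth function vanishing on the diagonal.

The quotient $\Gamma(x,y)/(x-y)$ is smooth. On $[0,1]^2$ it therefore has an expansion $\sum c_{\mu\nu}\e^{\ii\mu x}\e^{\ii\nu y}$ with $\sum|c_{\mu\nu}|\le C$. Each block of the difference is then $h\sum c_{\mu\nu}\Lambda_\mu T_n(-\ii\ph')\Lambda_\nu$, with $\Lambda_\mu$ diagonal and unitary. By \eqref{eq:Jackson} its trace norm is at most $C\Var f$. Lidskii's inequality gives
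\[
|\tr F(T_{n+M}(\ph))-\tr F(T_n(\ph))-\tr F(C_M(\ph))|\le C\Var f .
\]
The sum $\tr F(C_M(\ph))$ differs from $\frac M{2\pi}\int F(\ph)$ by at most $\Var(F\circ\ph)\le\Var f$. Letting $M\to\infty$ and using \eqref{eq:Widom}, we find
\[
|D_n(\ph,F)-\cB_0(\ph,F)|\le C\Var f .
\]

\emph{Step 2: small $r$.} By translation invariance,
\[
\int_{-\pi}^\pi B_F(\ph(\tht),\ph(\tht+r))\dd\tht=\int_0^1\!\!\int_{-\pi}^\pi\frac{F((1-u)\ph(\tht)+u\ph(\tht+r))-F(\ph(\tht+ur))}{u(1-u)}\dd\tht\dd u .
\]
The two arguments of $F$ differ in $L^1$ by at most $\frac12u(1-u)r^2\|\ph''\|_{L^1}$. Integrating over $|r|<h$ and using \eqref{eq:Jackson}, we get $|\cB_0(\ph,F)-\cB_h(\ph,F)|\le C\Var f$.

\emph{Step 3: large $r$.} Given real $x,y,x',y'$, put $\delta\coloneqq|x-x'|+|y-y'|$ and $\ell\coloneqq|x-y|+|x'-y'|$. The numerators in $B_F(x,y)$ and $B_F(x',y')$ differ by at most $2\delta$, and also by at most $2u(1-u)\ell$. Taking the geometric mean of these bounds gives $|B_F(x,y)-B_F(x',y')|\le2\pi\sqrt{\delta\ell}$. We have $\|f(\cdot+r)-f\|_{L^1}\le|r|\Var f$, and the same bound holds for $\ph$. The Cauchy--Schwarz inequality and \eqref{eq:Jackson} yield
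\[
|\cB_h(\ph,F)-\cB_h(f,F)|\le C\Var f\int_h^\pi\frac{\sqrt{hr}}{r^2}\dd r\le C\Var f .
\]
Adding the four estimates proves the theorem.
\end{proof}

\begin{remark}
We compare these results with the literature. The simple-loop theorems of \cite{BoBo15,BoGr17} concern a fixed symbol which is at least continuously differentiable on the whole circle. The result of \cite{BoBo15} also allows symbols which are not even, and for smooth symbols it has a smaller remainder than \eqref{eq:main}. For operators on an interval, related phase equations are known for the fractional Laplacian \cite{Kw12,Zh26} and for a class of complete Bernstein functions of the Laplacian \cite{KKM16}. These arguments, like the matrix analysis in \cite{Ws26}, concern symbols with a special analytic structure. Theorems~\ref{th:upper} and~\ref{th:lower} need no such structure, and their constant does not depend on the symbol.

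Second order trace formulas are known for smooth symbols \cite{Wi82}, for symbols with jumps \cite{Ba86,LaWi80}, and for families of smooth symbols approaching a jump \cite{LSS17,So17}. Theorem~\ref{th:trace} treats all symbols of bounded variation at once, including singular continuous ones. Its remainder is bounded, though not claimed to be $o(1)$, while the term $\cB_{1/n}$ can be of order $\log n$.
\end{remark}

\section{Few selected applications}\label{sc:appl}

This section has three parts. The first treats distributed order matrices, the second treats rough symbols, and the third examines the order of the error term.

\subsection{Distributed order matrices}

Let $f$ be even, continuous, and of class $C^3$ on $(0,\pi)$, with $f'>0$ there. We assume that, for some $K\ge1$,
\begin{gather}
|f''(\tht)|\sin\tht+|f'''(\tht)|\sin^2\tht\le Kf'(\tht)\qquad(0<\tht<\pi),\label{eq:a}\\
f(\tht)-f(0)\le K\tht f'(\tht),\qquad f(\pi)-f(\pi-\tht)\le K\tht f'(\pi-\tht)\qquad\big(h\le\tht\le\tfrac\pi2\big).\label{eq:b}
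\end{gather}
These conditions are preserved under positive linear combinations.

\begin{theorem}\label{th:cone}
Assume \eqref{eq:a} and \eqref{eq:b}, let $\eta$ be given by \eqref{eq:eta}, and put $d_j\coloneqq\frac{j\pi}{n+1}$. Then for $1\le j\le n$
\begin{equation}\label{eq:two}
\Big|\la_j(T_n(f))-f(d_j)+\frac{\eta(d_j)f'(d_j)}{n+1}\Big|\le C_K\,\frac{f'(d_j)}{n^2\sin d_j},
\end{equation}
where $C_K$ depends only on $K$.
\end{theorem}

\begin{proof}
In this proof constants may depend on $K$. The assumptions are invariant under the reflection $f\mapsto\check f$ used in Theorem~\ref{th:lower}. By \eqref{eq:a}, $f'$ changes by a bounded factor on each interval $[t,2t]\subset(0,\frac{3\pi}4]$.

We first show that
\begin{equation}\label{eq:etab}
|\eta(s)|\le C,\qquad|\eta'(s)|\le\frac C{\sin s}.
\end{equation}
Put $\tau\coloneqq\log\tan\frac\tht2$, $\sigma\coloneqq\log\tan\frac s2$, and $\Phi(\tau)\coloneqq f(\tht)$. Then \eqref{eq:a} gives $|\Phi''|+|\Phi'''|\le C\Phi'$. Also
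\begin{equation}\label{eq:tau}
p_s(\tht)=\frac{2\sinh(\tau-\sigma)}{\cosh\tau\cosh\sigma},\qquad\frac{\sin s\dd\tht}{\cos\tht-\cos s}=-\frac{\mathrm d\tau}{\sinh(\tau-\sigma)} .
\end{equation}
Pairing the points $\tau=\sigma\pm x$ we obtain
\[
\eta(s)=\frac1\pi\int_0^\infty\Big\{L_x(\sigma-x)-L_x(\sigma)+\log\frac{\cosh(\sigma-x)}{\cosh(\sigma+x)}\Big\}\frac{\mathrm dx}{\sinh x},
\]
where $L_x(y)\coloneqq\log\int_0^x\Phi'(y+u)\dd u$. The first two derivatives of $L_x$ are bounded uniformly in $x$. Hence the expression in braces and its derivative in $\sigma$ are $O(x)$, which proves \eqref{eq:etab}.

Next take $s\in[2h,\pi-2h]$, $\la=f(s)$, and $\gamma=b(s,s)$. We claim that
\begin{equation}\label{eq:Eb}
E+|\eta_n-\eta(s)|\le\frac C{n\sin s}.
\end{equation}
By reflection we may assume $s\le\frac\pi2$. Let $V_0\coloneqq\log(b(\cdot,s)/\gamma)$, which equals $V$ outside $J$. We have
\[
b(\tht,s)=\frac{\int_0^1f'(s+u(\tht-s))\dd u}{2\int_0^1\sin(s+u(\tht-s))\dd u}.
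\]
On $[\frac s2,\frac{3s}2]$ this gives $|V_0'|\le C/s$ and $|V_0''|\le C/s^2$. Since $V_0(s)=0$, it follows that $|\cU V_0|\le C/s$ and $|(\cU V_0)'|\le C/s^2$ there. Thus $\omega+|\eta_n-\eta(s)|\le Ch/s$. Including the jumps at $s\pm h$, this interval contributes at most $C/s$ to $\Var(\cU V)$ and at most $C/\sqrt s$ to $\cI$.

Cover the rest of $[0,\pi]$ by $I_0\coloneqq[0,\frac s2]$ and $I_l\coloneqq[t_l,2t_l]\cap[0,\pi]$, where $t_l\coloneqq3\cdot2^{l-2}s$ for $l\ge1$. On each of these intervals $|p_s|$ and $|f-f(s)|$ are monotone and change by a bounded factor. For $p_s$ this follows from \eqref{eq:p}. For $f$ there are three cases.
\begin{itemize}
\item On $I_0$ we use $f(s)-f(0)\le Ksf'(s)\le C\{f(s)-f(\frac s2)\}$.
\item If $t_l\le\frac{3\pi}8$, then $f(2t_l)-f(t_l)\le C\{f(t_l)-f(\frac23t_l)\}\le C\{f(t_l)-f(s)\}$.
\item If $\frac{3\pi}8<t_l\le\pi$, then $f(\pi)-f(t_l)\le Cf'(\frac\pi2)\le C\{f(t_l)-f(s)\}$.
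\end{itemize}
Hence on $I_l$ the function $V$ has variation at most $C$ and modulus at most $C(l+1)$. The distance from $I_l$ to $s$ is at least $2^ls/4$. So $I_l$ contributes at most $C(l+1)2^{-l}/s$ to $\Var(\cU V)$ and at most $C(2^ls)^{-1/2}$ to $\cI$. Summing over $l$ proves \eqref{eq:Eb}.

Now write $d=d_j$ and $\eps\coloneqq1/(n\sin d)$, and put
\[
s_\pm\coloneqq d-\frac{\eta(d)}{n+1}\pm\frac{C_1\eps}{n+1}.
\]
If $\eps$ is small and $C_1\eps\le1$, then $s_\pm\in[2h,\pi-2h]$ and $\sin s_\pm$ is comparable to $\sin d$. Moreover \eqref{eq:etab} gives
\[
(n+1)s_\pm+\eta(s_\pm)-j\pi=\pm C_1\eps+O(\eps),
\]
with a constant independent of $C_1$. Fix $C_1$ large. By \eqref{eq:Eb} and Theorems~\ref{th:upper} and~\ref{th:lower}, we have $f(s_-)<\la_j(T_n(f))<f(s_+)$ whenever $\eps$ is below a threshold depending only on $K$. Taylor's formula and \eqref{eq:a} then give \eqref{eq:two}.

There remain the indices with $\min\{j,n+1-j\}\le j_0$, where $j_0$ depends only on $K$. For these it suffices to show that $|\la_j(T_n(f))-f(d)|\le Cf'(d)/n$, and by reflection we may assume $j\le j_0$. Let $n$ be large. The bound just proved for the index $j_0+1$ shows that both $\la_j(T_n(f))$ and $f(d)$ lie in $[f(0),f(C/n)]$. By \eqref{eq:a} and \eqref{eq:b}, this interval has length at most $Cf'(d)/n$. For the boundedly many remaining $n$, we use $f(\pi)-f(0)\le K\pi f'(\frac\pi2)\le Cf'(d)$.
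\end{proof}

\begin{corollary}\label{cr:FDE}
Let $\phi(\tht)=|\tht|$ or $\phi(\tht)=2|\sin\frac\tht2|$, and let
\[
f(\tht)\coloneqq\int\phi(\tht)^\alpha\dd\mu(\alpha),
\]
where $\mu\ne0$ is a finite positive measure on $[\alpha_0,\alpha_1]\subset(0,\infty)$ which may depend on $n$. Then \eqref{eq:two} holds with a constant depending only on $\alpha_0$ and $\alpha_1$. For $j\le\frac{n+1}2$ its right side is $O(j^{-2}f(d_j))$. For the matrices $A_n$ in \eqref{eq:An} the constants are absolute.
\end{corollary}

\begin{proof}
It suffices to verify \eqref{eq:a} and \eqref{eq:b} for $\phi^\alpha$. The first two derivatives of $\log(\phi^{\alpha-1}\phi')$ are $O(1/\sin\tht)$ and $O(1/\sin^2\tht)$, which gives \eqref{eq:a}. On $(0,\frac\pi2]$ we have $\frac\pi4\le\tht\phi'/\phi\le1$. This gives the first inequality in \eqref{eq:b}, and also $f'(d_j)\le\alpha_1f(d_j)/d_j$, which bounds the remainder for $j\le\frac{n+1}2$. On $[\frac\pi2,\pi]$ the factor $\phi^{\alpha-1}$ is bounded above and below and $\phi'$ does not increase. This gives the second inequality in \eqref{eq:b}. The orders in \eqref{eq:An} lie in $[1,2]$.
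\end{proof}

The second choice of $\phi$ corresponds to fractional centered differences. When $j$ stays bounded, the remainder in \eqref{eq:two} has the size of the leading term. So \eqref{eq:two} does not sharpen the constants of \cite{Source} for $\la_1(A_n)$. For large $\min\{j,n+1-j\}$ the remainder is a small fraction of $f(d_{j+1})-f(d_j)$, and the formula resolves the individual eigenvalues.

\subsection{Rough symbols}

\begin{corollary}\label{cr:C1}
Let $f$ be a fixed bounded even symbol, nondecreasing on $[0,\pi]$. Suppose that $f$ is of class $C^1$, with $f'>0$, on an open interval $\Omega\subset(0,\pi)$. Consider the eigenvalues $\la_j(T_n(f))=f(s_j)$ with $s_j$ in a fixed compact subset of $\Omega$, and compute $\eta_n$ with $s=s_j$ and $\gamma=b(s_j,s_j)$. Then, uniformly in $j$,
\[
(n+1)s_j+\eta_n=j\pi+o(1)\qquad\text{as }n\to\infty .
\]
If $f'$ is H\"older continuous on $\Omega$ with exponent $\beta\in(0,1)$, then $(n+1)s_j+\eta(s_j)=j\pi+O(n^{-\beta})$.
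\end{corollary}

\begin{proof}
Here constants may depend on $f$ and on the compact set. Let $w(r)\ge r$ be a modulus of continuity of $f'$ on a closed $r_0$-neighborhood of that set contained in $\Omega$. Put $V_0\coloneqq\log(b(\cdot,s)/\gamma)$. For $r=|\tht-s|\le r_0$ we have $|V_0|\le Cw(r)$ and $|V_0'|\le Cw(r)/r$. For $r\ge r_0$ the monotonicity of $f$ shows that $V_0$ is uniformly bounded and has uniformly bounded variation. Hence
\[
E\le C\Big\{w(h)+h\int_h^{r_0}\frac{w(r)}{r^2}\dd r+h\Big(\int_h^{r_0}\frac{w(r)}{r^{3/2}}\dd r\Big)^2\Big\},
\]
which tends to $0$. If $w(r)=Cr^\beta$, then both $E$ and $\eta_n-\eta(s)$ are $O(h^\beta)$. Now apply \eqref{eq:main}.
\end{proof}

Outside $\Omega$ the symbol may have jumps, flat parts, or a singular component. The next example has a jump at the crossing itself. It gives the transition law of Landau and Widom \cite{LaWi80} with a remainder which is uniform in all parameters.

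\begin{corollary}\label{cr:jump}
Let $s\in[2h,\pi-2h]$, and let $f$ be the indicator function of $\{s<|\tht|\le\pi\}$. Write $\la_j=\la_j(T_n(f))$ and $\beta_j\coloneqq\log\frac{\la_j}{1-\la_j}$. Then for $1\le j\le n$, with an absolute constant $C$,
\[
\Big|j-\frac{ns}\pi-\frac{\beta_j}{\pi^2}\log(n\sin s)\Big|\le C(1+\beta_j^2).
\]
\end{corollary}

\begin{proof}
Take $\la=\la_j$ and $\gamma=(1-\la_j)/(h\sin s)$. Outside $J$ we have
\[
V=\beta_j\mathbf 1_{[0,s)}-Y,\qquad Y\coloneqq\log\frac{|p_s|}{h\sin s}.
\]
By \eqref{eq:p}, $|Y|\le C+2\log(n|\tht-s|)$ and $|Y'|\le\pi/|\tht-s|$. This gives $E\le C(1+\beta_j^2)$. The first term of $V$ contributes to $\eta_n$ the amount
\[
\frac{\beta_j}\pi\log\frac{\sin(s-h/2)}{\sin(h/2)}=\frac{\beta_j}\pi\{\log(n\sin s)+O(1)\}.
\]
For the second term we use \eqref{eq:tau}. The values of $Y$ at $\tau=\sigma\pm x$ differ by at most $2x$, so paired points contribute $O(1)$. The points left unpaired by the removal of $J$ have $x$ comparable to $h/\sin s$. There $Y=O(1)$, so they also contribute $O(1)$. The claim follows from \eqref{eq:main}.
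\end{proof}

\subsection{The order of the error term}

Consider $f=p_s\exp(\beta\mathbf 1_{[t,\pi]})$ with $\beta>0$, $s$ near $\frac\pi2$, and $\frac{2\pi}3\le t<\pi$, and take $\la=0$ and $\gamma=1$. This symbol is increasing on $[0,\pi]$, and $E$ is comparable to $(\beta+\beta^2)/n$. Each of the two terms is attained, up to a constant factor, in some range of $\beta$.

For the linear term, let $s=s(\beta)$ be the value near $d_j$ for which $T_n(f)$ is singular. It is smooth in $\beta$, since $2\cos s$ is a simple eigenvalue of a definite pencil. At $\beta=0$ the null vector is $u=\sum_k\sin(ks)\e^{\ii k\tht}$, for which
\[
|p_su|^2=2\sin^2s\,\{1-(-1)^j\cos((n+1)\tht)\}.
\]
First order perturbation theory then gives
\[
\frac{\mathrm d}{\mathrm d\beta}\Big|_{\beta=0}\{(n+1)s+\eta_n-j\pi\}=\frac{(-1)^j\sin s}\pi\int_t^\pi\frac{\cos((n+1)\tht)}{\cos\tht-\cos s}\dd\tht .
\]
If $n$ is large and $|\sin((n+1)t)|=1$, integration by parts shows that the right side has modulus comparable to $1/n$. As $\beta\to0$, the error in \eqref{eq:main} is therefore comparable to $\beta/n$.

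For the quadratic term take $s=\frac\pi2$ and $t=\pi-\eps$. Lagrange interpolation at $n$ equally spaced points of the arc $\{|\tht|>t\}$, averaged over shifts of these points, gives
\[
\int_{-\pi}^\pi|u|^2\le\Big(\frac C\eps\Big)^{2n+1}\int_{|\tht|>t}|u|^2
\]
for every $u=\sum_{k=1}^nu_k\e^{\ii k\tht}$. Hence $T_n(f)$ is positive definite when $\beta=Cn\log(1/\eps)$. On the other hand $\eta_n\ge-C\beta\eps$. For a fixed small $\eps$ we thus have $(n+1)s+\eta_n\ge n$. In Theorem~\ref{th:upper}, applied with $j=1$, the term $C_0E$ therefore cannot be replaced by anything smaller than $n-\pi$, which has the order of $\beta^2/n$.

\section{Conclusions}\label{sc:final}

For a bounded, real, even symbol which crosses a level once in $[0,\pi]$, the simple-loop equation holds at each matrix order with an explicit error and an absolute constant. This removes the smoothness assumptions of the method and allows the symbol to depend on $n$. It yields a uniform two-term formula for all the eigenvalues of distributed order matrices whose orders stay in a compact subinterval of $(0,\infty)$. For real symbols of bounded variation and Lipschitz test functions, the second order trace formula holds with the same uniformity.

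Several problems remain open. We have not optimized $C_0$, and a good numerical value would turn Theorems~\ref{th:upper} and~\ref{th:lower} into certified eigenvalue enclosures. It is natural to look for estimates of the same kind for the eigenvectors, and for individual eigenvalues of symbols with several crossings. In the $d$-level setting proposed in \cite{Source}, Corollary~\ref{cr:FDE} applies to Kronecker sums by adding eigenvalues, while nonseparable symbols require a different argument.

\end{document}
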